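# A Decidable Dichotomy for Compliance Checking in an Expressive Fragment of OWL2

Claude

*Autonomous unpublished manuscript*

## Abstract

The policy logic $\mathcal{PL}$ reduces GDPR compliance checking to subsumption between concepts whose terms are defined in an imported vocabulary. Its import-by-query reasoner requires the vocabulary to be Horn and to share no roles with the policies. This paper determines which fixed vocabularies are tractable without these two requirements. The classification covers the *admissible* $\mathcal{SRIQ}$ vocabularies, where shared roles occur only in existential and universal restrictions, in regular inverse-free inclusions among shared roles, and in functionality axioms for role names without subroles. This class contains all of $\mathcal{ALCI}$ and $\mathcal{ALCF}$, and allows transitivity and role chains.

If an admissible vocabulary is convex, then it can be compiled into a Horn knowledge base that entails the same interval-free policy subsumptions, and each such subsumption $C\sqsubseteq D$ can be checked in time $O(|C|\cdot|D|)$. Otherwise, the problem is coNP-hard. It is decidable which case holds. The main tool is a theorem on finite simulation-minimal models under regular role inclusions. We also prove that convexity becomes undecidable if number restrictions may be applied to a shared role.

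## 1 Introduction

Under the European General Data Protection Regulation (GDPR), an organization that relies on consent must ensure that each use of personal data stays within what the data subject has agreed to. Bonatti, Ioffredo, Petrova, Sauro and Siahaan [2] automate this task with the description logic $\mathcal{PL}$. A business policy $C$ and a consent policy $D$ are concepts, and compliance is the subsumption $C\sqsubseteq D$. The terms used in the policies are axiomatized in a vocabulary $\mathcal O$. Policies arrive at a high rate while $\mathcal O$ rarely changes, so the relevant cost is that of a check for a *fixed* $\mathcal O$.

The analysis in [2] shows that Horn-$\mathcal{SRIQ}$ vocabularies can be imported efficiently if they share no roles with the policies, and that non-convex vocabularies lead to coNP-hardness. It also shows that its import-by-query method cannot handle shared roles. Whether scalable reasoning and compilation survive in their presence is left open [2, Section 5.5]. Shared roles arise as soon as the vocabulary says something about the attributes of a policy, for instance that data located in a part of a region are located in that region.

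Behind this problem lies a general question. Tractable policy languages are designed by avoiding disjunction syntactically. Is anything lost in this way? A vocabulary might be tractable without being replaceable by a Horn one, or convex without being tractable. For the data complexity of query answering, convexity is indeed insufficient. Already for $\mathcal{ALCF}$ there is no dichotomy, and tractability is undecidable, unless $\mathsf P=\mathsf{NP}$ [13].

We show that policy subsumption behaves differently. Assume $\mathsf P\neq\mathsf{NP}$. Then, for admissible vocabularies (Definition 3.1) and interval-free policies, *tractability, convexity, and the existence of a Horn compilation are the same property, and this property is decidable*. After the preliminaries, the contributions are presented as follows.

- Section 3 defines admissible vocabularies and proves the easy half of the dichotomy: non-convex vocabularies are coNP-hard.
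- Section 4 proves the main technical result. Every satisfiable finite system of recursive existential requirements has a finite simulation-minimal model, even if the requirements are disjunctive and models must satisfy regular inverse-free role inclusions.
- Section 5 uses these models to compile each admissible vocabulary into a Horn knowledge base. The compilation is always sound, and it is complete exactly when the vocabulary is convex. The dichotomy and its decidability follow (Theorem 5.6). We then add a bounded number of interval constraints.
- Section 6 justifies the main restrictions. With inverses in the inclusions between shared roles, a convex vocabulary can be NP-hard. With number restrictions on a shared role, convexity is undecidable.

Section 7 lists open problems. Earlier work is discussed in the sections where it is relevant.

## 2 Preliminaries on Description Logics

### 2.1 Policies and subsumption queries

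We assume familiarity with $\mathcal{SRIQ}$ [10] and its Horn fragment [15]. These logics have neither nominals nor the universal role, so a disjoint union of models of a TBox is again a model.

*Simple concepts* are defined by the following grammar, where $A$ is a concept name and $R$ a role name:
$$C::=\top\mid\bot\mid A\mid\exists R.C\mid C\sqcap C .$$
A *query* is an inclusion between unions of simple concepts. These are the interval-free $\mathcal{PL}$ queries of [2], with the addition of $\top$, which a vocabulary can name anyway. Disjuncts containing $\bot$ are tacitly dropped.

A *structure* is a graph whose arcs are labelled with role names and whose nodes $x$ carry a set $\mathit{lab}(x)$ of concept names. Each simple concept $C$ has a syntax tree $T_C$. A node $d$ satisfies $C$ iff some homomorphism from $T_C$ maps the root to $d$.

### 2.2 Role inclusions and simulations

Let $\mathcal R$ be a finite set of role inclusions without inverses. It is *regular* if, for some strict partial order $<$ on role names, each inclusion has one of the forms
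$$w\sqsubseteq R,\qquad Rw\sqsubseteq R,\qquad wR\sqsubseteq R,\qquad RR\sqsubseteq R,$$
where $w$ is a nonempty word of names smaller than $R$. Let $L(R)$ be the least languages such that $R\in L(R)$, and $L(S_1)\cdots L(S_n)\subseteq L(R)$ whenever $S_1\cdots S_n\sqsubseteq R$ is in $\mathcal R$. These languages are effectively regular [11]. We write $u\backslash L$ for the left quotient $\{w\mid uw\in L\}$. The languages $L(R)$ and their left quotients are closed under replacing a letter $S$ with a word of $L(S)$.

**Lemma 2.1.** *If $uRv\in L(R)$, then $uR\in L(R)$ and $Rv\in L(R)$.*

*Proof.* By induction on the derivation of $uRv$. The case of the word $R$ is trivial. In the other cases, the displayed $R$ lies in a factor $u'Rv'\in L(R)$ that stems from an occurrence of $R$ on the left of the last inclusion used, since smaller roles cannot generate $R$. Write $u=\alpha u'$ and $v=v'\beta$. Inspection of the three recursive forms gives $\alpha L(R)\subseteq L(R)$ and $L(R)\beta\subseteq L(R)$. Now apply the induction hypothesis to $u'Rv'$. ∎

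A structure is *closed* if it satisfies $\mathcal R$. The *closure* $G^+$ of $G$ has an $R$-arc for each path of $G$ labelled by a word in $L(R)$. A *point* is a node together with the closed structure it belongs to.

A *simulation* is a relation between two structures such that, whenever $x$ is related to $y$, we have $\mathit{lab}(x)\subseteq\mathit{lab}(y)$ and each $R$-successor of $x$ is related to some $R$-successor of $y$. We write $x\preceq y$ if some simulation relates $x$ to $y$. The following facts are standard.

- **(S1)** If $x\preceq y$, then $y$ satisfies every simple concept that $x$ satisfies.
- **(S2)** The converse holds if the structure of $y$ is finite.
- **(S3)** If $H$ is closed, then each simulation from $G$ to $H$ is a simulation from $G^+$ to $H$.

### 2.3 The modal $\mu$-calculus

We use two known results. First, the modal $\mu$-calculus is decidable and has the finite model property [17]. Second, it is effectively closed under bisimulation quantifiers [6]. That is, from a sentence $\varphi$ and a proposition $U$ one can compute a sentence that holds at $x$ iff $\varphi$ holds at some node that is bisimilar to $x$ when $U$ is ignored.

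**Lemma 2.2.** *Let $\varphi$ be a $\mu$-calculus sentence, and consider structures over a fixed finite signature.*

*(a) It is decidable whether some point satisfies $\varphi$. If so, then a point of a finite structure does.*

*(b) One can compute a sentence $\varphi^\uparrow$ that holds at a point $x$ iff some point $z\preceq x$ satisfies $\varphi$.*

*Proof.* Replace each modality for $R$ with the fixpoint definition of the corresponding modality for the regular language $L(R)$. The resulting sentence $\varphi^+$ holds at a node of $G$ iff $\varphi$ holds at that node in $G^+$. This proves (a).

For (b), by (S3) it suffices to express that $\varphi^+$ holds at some $z\preceq x$ whose structure need not be closed. Now $z\preceq x$ holds iff $z$, up to bisimilarity, can be obtained by deleting nodes and labels from a structure bisimilar to $x$. The "if" part is clear. For the converse, unravel $z$ into a tree and map it homomorphically to $x$. Then give each tree node the labels of its image, and add arcs from it to the successors of its image.

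So we relativize $\varphi^+$ to fresh propositions that mark the surviving nodes and labels, and bind these propositions with bisimulation quantifiers. ∎

## 3 Reasoning with Shared Roles

**Definition 3.1 (Admissible vocabularies).** A *vocabulary* is a $\mathcal{SRIQ}$ knowledge base $\mathcal O$ without assertions, some of whose role names may be declared *private*. All other role names, including those that do not occur in $\mathcal O$, are *shared*. The vocabulary is *admissible* if the following conditions hold.

- **(A1)** Each role inclusion that mentions a shared role consists of shared role names only, without inverses.
- **(A2)** Elsewhere, shared roles occur only in existential and universal restrictions, where they may be inverted, and in axioms $\mathsf{func}(f)$, where $f$ is a role name that is not the right-hand side of any role inclusion.

Queries may use shared roles only. $\mathrm{Sub}(\mathcal O)$ is the problem of deciding whether $\mathcal O$ entails a given query.

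Range axioms are read as universal restrictions. Thus every $\mathcal{ALCI}$ or $\mathcal{ALCF}$ TBox is admissible with all roles shared. The setting of [2] is covered, too: take the union of the main knowledge base and the oracle, and declare the roles of the oracle private. Concrete properties are postponed to Corollary 5.8.

**Definition 3.2 (Convexity).** $\mathcal O$ is *convex* if, for all simple concepts $C,D_1,\dots,D_k$ over shared roles ($k\geq1$), $\mathcal O\models C\sqsubseteq D_1\sqcup\dots\sqcup D_k$ implies $\mathcal O\models C\sqsubseteq D_j$ for some $j$.

Horn vocabularies are convex. The converse fails.

**Example 3.3.** Let $\mathsf{owner}$ and $\mathsf{lessor}$ be private, and let $\mathcal O$ consist of
$$\begin{array}{ll}
\mathsf{Archive}\sqsubseteq\exists\mathsf{owner}.\top\sqcup\exists\mathsf{lessor}.\top, & \exists\mathsf{owner}.\top\sqsubseteq\exists\mathsf{loc}.\mathsf{EU},\\
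\exists\mathsf{lessor}.\top\sqsubseteq\exists\mathsf{loc}.\exists\mathsf{partOf}.\mathsf{EU}, & \mathsf{loc}\circ\mathsf{partOf}\sqsubseteq\mathsf{loc}.
\end{array}$$
This vocabulary entails the same queries as the role inclusion together with $\mathsf{Archive}\sqsubseteq\exists\mathsf{loc}.\mathsf{EU}$, so it is convex. Deleting the role inclusion makes it non-convex. ∎

The next theorem is a routine variant of the hardness results in [2, 13].

**Theorem 3.4.** *If a vocabulary $\mathcal O$ is not convex, then $\mathrm{Sub}(\mathcal O)$ is coNP-hard.*

*Proof.* Take an entailed inclusion $C\sqsubseteq D_1\sqcup\dots\sqcup D_k$, with $k\ge2$, from which no disjunct can be removed. Using a disjoint union, we find a model with instances $d_1,d_2$ of $C$ such that $d_j$ satisfies $D_j$ and no other disjunct.

Given a 3-CNF with variables $x_i$, take fresh roles $R_i$. Encode "$x_i$ is true" by $\exists R_i.D_1$, and "$x_i$ is false" by $\bigsqcup_{j\geq2}\exists R_i.D_j$. Let $D$ encode "some clause is falsified". By distributivity, $D$ is a union of at most $k^3$ simple concepts per clause. Let $C'$ be the conjunction of all $\exists R_i.C$.

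Each instance of $C'$ satisfies the encoding of some truth assignment. So $\mathcal O\models C'\sqsubseteq D$ if the formula is unsatisfiable. Conversely, given a satisfying assignment, pick an element of the above model, and link it by $R_i$ to $d_1$ if $x_i$ is true and to $d_2$ otherwise. This element satisfies $C'$ and not $D$. ∎

### 3.1 Related tractability and intractability results

Lutz and Wolter [13] initiated the classification of individual ontologies, and related convexity to simulations. They study data complexity, where the query is fixed and the input is an arbitrary ABox. Further dichotomies for that setting are proved in [8], and the relation between tractability and Horn rewritability is studied in [9]. Their positive results on rewritability bound the quantifier depth of the ontology. In $\mathrm{Sub}(\mathcal O)$, the data are tree-shaped but the query is part of the input, so their upper bounds do not apply.

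The cost of varying the query under a fixed ontology is considered by Bienvenu et al. [1], who exhibit an NP-hard OWL 2 QL ontology. Haga et al. [7] approximate non-Horn ontologies in $\mathcal{EL}$, and show that finite complete approximations need not exist. Our compilation also uses universal restrictions on the right of inclusions, which $\mathcal{EL}$ lacks.

Import-by-query algorithms for shared roles, under conditions on how those roles are used, appear in [5]. The extensions of $\mathcal{PL}$ in [3, 4] enrich the policies with negation and recursion, and do not classify vocabularies.

## 4 Finite Minimal Models

If $\mathcal O$ is convex, compactness gives each satisfiable simple concept a model that satisfies only its consequences. An algorithm needs a finite structure of this kind. Filtration does not provide one, because identifying nodes creates new paths and hence new consequences. This section supplies the required structures.

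Fix a regular set $\mathcal R$ of inverse-free role inclusions and a finite signature $\Sigma$ containing its roles. All structures in this section are over $\Sigma$.

**Definition 4.1 (Requirements).** A *requirement system* is a finite set $Q$ in which each $q$ has a set $\mathit{lab}(q)$ of concept names and a set of *needs* $(R,Y)$, where $R$ is a role name and $Y\subseteq Q$. A map $\sigma$ from the nodes of a closed structure to subsets of $Q$ is *justified* if $q\in\sigma(x)$ implies that

1. $\mathit{lab}(q)\subseteq\mathit{lab}(x)$, and
2. for each need $(R,Y)$ of $q$, some $R$-successor $y$ of $x$ has $\sigma(y)\cap Y\neq\emptyset$.

The largest justified map is denoted by $\tau$. We say that $x$ *supports* $q$ if $q\in\tau(x)$.

Since $\tau$ is a greatest fixpoint, conditions 1 and 2 for $\tau$ are also sufficient for $q\in\tau(x)$. The *colour* of a point is
$$\mathit{col}(x)=\mathit{lab}(x)\cup\{(R,W)\mid W\subseteq\tau(y)\text{ for some $R$-successor $y$ of $x$}\}.$$
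Both $\tau$ and $\mathit{col}$ take finitely many values, and each value is definable in the $\mu$-calculus. Both are monotone with respect to $\preceq$, because the image of a justified map under a simulation is justified.

Write $z\lhd x$ if $z\preceq x$ and $\tau(z)=\tau(x)$. Call a point $x$ *tight* if all points $z\lhd x$ have the same colour as $x$. By transitivity of $\lhd$,
$$\text{if $x$ is tight and $z\lhd x$, then $z$ is tight.}\tag{1}$$

Tightness says that $x$ cannot be reduced in a way that is visible in one step. We first obtain tightness everywhere in a finite structure. Then we show that deleting superfluous arcs turns it into minimality.

**Lemma 4.2.** *For each point $x$ there is a finite closed structure whose nodes are all tight and that has a node $y$ with $\tau(y)=\tau(x)$.*

*Proof.* Each point $u$ has a tight point $t(u)\lhd u$: among the points $z\lhd u$, take one whose colour is minimal.

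We build a tree $U$ and assign a tight point $z_y$ to each node $y$. The root is assigned $t(x)$. A node $y$ gets the labels of $z_y$. For each $(R,W)\in\mathit{col}(z_y)$, choose an $R$-successor $u$ of $z_y$ with $W\subseteq\tau(u)$, and give $y$ an $R$-child that is assigned $t(u)$.

For any closed structure $H$, the pairs $(y,w)$ with $w\in H$ and $z_y\preceq w$ form a simulation from $U$ to $H$. By (S3), each node $y$ of $U^+$ therefore satisfies $y\preceq z_y$. Moreover, $y\mapsto\tau(z_y)$ is justified in $U^+$. Hence $y\lhd z_y$, and by (1) all nodes of $U^+$ are tight.

It remains to make the structure finite. Let the sentence $\chi_{W,c}$ say that $\tau$ equals $W$ and the colour equals $c$. By Lemma 2.2(b), tightness is defined by the conjunction of the sentences
$$\chi_{W,c}\rightarrow\neg(\chi_{W,c'})^\uparrow\qquad(c'\subsetneq c).$$
So a sentence can say that $\tau$ equals $\tau(x)$ and that all reachable nodes are tight. It holds at the root of $U^+$. Apply Lemma 2.2(a) and keep the reachable part of the finite model. ∎

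Call a finite closed structure *reduced* if every closed structure obtained by deleting one or more of its arcs has a different map $\tau$.

**Lemma 4.3.** *Let $F$ be a reduced structure whose nodes are all tight. For all $y\in F$ and all points $z$, if $z\lhd y$ then $y\preceq z$.*

*Proof.* Call an arc $(y,R,y')$ of $F$ *forced* if every point $z\lhd y$ has an $R$-successor $z'\lhd y'$. By tightness, $z\lhd y$ implies $\mathit{lab}(z)=\mathit{lab}(y)$. So, if all arcs are forced, then the converse of $\lhd$ is a simulation and we are done.

Suppose that $(y_0,R,y^*)$ is not forced, and choose $R$ to be $<$-minimal with this property. Call a point *evasive* if it has no $R$-successor $z'\lhd y^*$. For each $y\in F$ choose a point $z_y\lhd y$, evasive if possible. In particular, $z_{y_0}$ is evasive.

*Keep* all arcs of $F$ whose role is not $R$. Keep an arc $(y,R,y')$ iff $z_y$ has an $R$-successor $z'\lhd y'$. Let $F'\subseteq F$ be the closure of the kept arcs. The next two claims contradict the assumption that $F$ is reduced.

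*Claim 1: $F'$ has the same map $\tau$ as $F$.* Let $W$ be maximal among the values of $\tau$ at the $R$-successors of a node $y$ in $F$. By tightness, $\mathit{col}(z_y)=\mathit{col}(y)$, so $z_y$ has an $R$-successor $z'$ with $W\subseteq\tau(z')$. Since $z_y\preceq y$, we have $z'\preceq y'$ for some $R$-successor $y'$ of $y$. By maximality, $W=\tau(z')=\tau(y')$. Thus $z'\lhd y'$, and $(y,R,y')$ is kept. It follows that the map $\tau$ of $F$ is justified in $F'$. The opposite inclusion holds because $F'\subseteq F$.

*Claim 2: $(y_0,R,y^*)$ is not in $F'$.* Otherwise there is a path of kept arcs, labelled by some $w\in L(R)$, that leads to $y^*$ from a node $y$ whose $z_y$ is evasive. Take a shortest path with these properties, over all such $y$. Let $u$ be the longest prefix of $w$ that has no $R$ after its first letter, and let $y'$ be the node reached after $u$.

The point $z_y$ can follow this prefix, arriving at a point $z'\lhd y'$. Indeed, an initial $R$-arc can be followed because it is kept. Every other arc of the prefix has a role smaller than $R$, so it is forced.

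If $u=w$, then $y'=y^*$ and, by closedness, $z'$ is an $R$-successor of $z_y$. This contradicts evasiveness.

Otherwise $w=uRv$, and Lemma 2.1 gives $uR\in L(R)$ and $Rv\in L(R)$. By the former, every $R$-successor of $z'$ is an $R$-successor of $z_y$. So $z'$ is evasive, and hence the chosen point $z_{y'}$ is evasive, too. The remainder of the path starts at $y'$ and is labelled by $Rv\in L(R)$. This contradicts the choice of a shortest path. ∎

**Theorem 4.4 (Finite minimal models).** *If some point supports $q$, then one can compute a point $y$ of a finite structure such that $y$ supports $q$, and $y\preceq z$ holds for every point $z\preceq y$ that supports $q$.*

*Proof.* Using Lemma 2.2(a), compute a set $W$ that is minimal among the values of $\tau$ containing $q$. Lemma 4.2 gives a finite closed structure with tight nodes and a node $y$ with $\tau(y)=W$. It can be found by enumeration and model checking. Pass to a minimal closed subset of its arcs that leaves $\tau$ unchanged. The result is reduced, and by (1) its nodes are still tight.

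If $z\preceq y$ supports $q$, then $\tau(z)=W$ by the minimality of $W$. So $z\lhd y$, and Lemma 4.3 applies. ∎

The theorem also holds for points $z$ over larger signatures, since $z\preceq y$ implies that the part reachable from $z$ is over $\Sigma$.

### 4.1 Related constructions of minimal models

Nguyen [14] constructs finite least models for positive modal programs in serial regular grammar logics. Those programs are Horn, so no choice between disjuncts arises. Papacchini and Schmidt [16] generate simulation-minimal models of formulae in standard modal logics. Theorem 4.4 combines disjunction, recursion, and arbitrary regular inverse-free role inclusions.

## 5 Compiling Vocabularies into Horn Knowledge Bases

Fix an admissible vocabulary $\mathcal O$. We assume that it is consistent, as the other case is trivial. Let $\mathcal R$ be its set of inclusions between shared roles, and let $\Sigma$ consist of the concept names and shared roles that occur in $\mathcal O$.

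A model of $\mathcal O$ is viewed as a closed structure by forgetting the private roles. The auxiliary names introduced below are forgotten as well, and never occur in queries.

A simple concept $C$ is *normalized* if no node of $T_C$ has two $f$-children with $\mathsf{func}(f)\in\mathcal O$. Merging such children from the root downwards normalizes $C$ in linear time.

### 5.1 Types and countermodels

Rewrite universal restrictions by means of $\neg$ and $\exists$. We use the usual automaton encoding of role inclusions [11, 12]. Let $L(R^-)$ consist of the words of $L(R)$, reversed and with each letter inverted. For each subconcept $\exists R.B$ of $\mathcal O$ whose role is shared or the inverse of a shared role, and each left quotient $L$ of $L(R)$, take a fresh name $B_L$. Let $\mathcal O'$ extend $\mathcal O$ with
$$B\sqsubseteq B_L\ \ (\text{if }\varepsilon\in L),\qquad \exists S.B_{S\backslash L}\sqsubseteq B_L,\qquad B_{L(R)}\sqsubseteq\exists R.B,\tag{2}$$
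where $S$ ranges over the roles in $\Sigma$ and their inverses. Each model of $\mathcal O$ expands to a model of $\mathcal O'$: let $B_L$ hold where a path labelled in $L$ leads to $B$.

The *type* $\mathit{tp}(x)$ of an element of a model of $\mathcal O'$ is the set of subconcepts of $\mathcal O'$ that it satisfies. For a shared role $R$, a triple $(p,R,q)$ is *legal* if some model of $\mathcal O'$ has an $R$-arc from an element of type $p$ to one of type $q$. If $R\notin\Sigma$, all triples are legal. Types and legal triples can be computed with a $\mathcal{SRIQ}$ reasoner.

We regard types as requirements. Let $\mathit{lab}(p)$ be the set of concept names of $\Sigma$ in $p$. Each subconcept $\exists R.B$ of $\mathcal O$ that belongs to $p$, where $R$ is a shared role name, gives $p$ the need
$$\big(R,\ \{q\mid (p,R,q)\text{ is legal and }B\in q\}\big).$$
Every element of a model supports its own type. If $f$ is functional, then $p$ has at most one need for $f$, and every legal $f$-arc meets it.

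A *labelling* of $T_C$ assigns a type $\lambda(v)$ to each node $v$, so that $\mathit{lab}(v)\cap\Sigma\subseteq\mathit{lab}(\lambda(v))$ and all arcs are legal. A closed structure containing $T_C$ *supports* $\lambda$ if each $v$ supports $\lambda(v)$.

**Lemma 5.1.** *Let $C$ be normalized, and let $N\supseteq T_C$ be a closed structure that supports a labelling. Then $\mathcal O$ has a model $\mathcal I\supseteq T_C$ such that the root of $T_C$ in $\mathcal I$ is simulated by the root of $T_C$ in $N$.*

*Proof.* First extend the labelled tree $T_C$ to a typed tree $G$. We maintain a homomorphism $h:G\to N$, equal to the identity on $T_C$, such that $h(x)$ supports the type of $x$. Whenever a need $(R,Y)$ of the type of $x$ is not met by a child, choose an $R$-successor of $h(x)$ that supports some $q\in Y$. Add an $R$-child of type $q$ with labels $\mathit{lab}(q)$, and map it to that successor. The nodes of $T_C$ also receive the labels of their types. In the limit all needs are met, all arcs are legal, and the functionality axioms hold.

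Next we supply private roles and predecessors. A *block* is a countable model of $\mathcal O'$ whose shared arcs have been deleted and whose elements remember their types. Identify each node of $G$ with an element of the same type in a block of its own.

Then repeat the following step fairly. Suppose that the type of $x$ contains a subconcept $\exists R.B$ of $\mathcal O$, with $R$ shared or inverse shared, and that no $R$-neighbour of $x$ has $B$ in its type. Connect $x$ by a legal arc to a suitable element of a fresh block. No arc leaving $G$ is ever added, since the needs of its nodes are met. No element gets two outgoing arcs for a functional role, since the first one meets all demands for that role.

Let $\mathcal I$ be the closure of the result. The part reachable from $G$ along shared roles is $G^+$, so $h$ gives the required simulation by (S3).

We show by induction that a subconcept of $\mathcal O$ holds at $x$ in $\mathcal I$ iff it belongs to the type of $x$. Names and Boolean operators are immediate. Constructors on private roles follow from the induction hypothesis, because those roles are unchanged within each block. Consider $\exists R.B$ with $R$ shared or inverse shared. If it is in the type of $x$, then a witness has been provided. Conversely, if it holds at $x$, then a path of legal arcs labelled in $L(R)$ leads from $x$ to an element whose type contains $B$. Applying (2) backwards along this path shows that $\exists R.B$ is in the type of $x$.

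Hence $\mathcal I$ satisfies all concept inclusions. The axioms on private roles hold in each block, and $\mathcal R$ holds by closure. By (A2), closure adds no arcs for functional shared roles. ∎

### 5.2 The compiled knowledge base

For each type $p$ and each subset $E$ of its needs, add a requirement $(p,E)$ with labels $\mathit{lab}(p)$ and needs $E$. Let $z_{p,E}$ be the point that Theorem 4.4 provides for it. Let $\mathcal F$ be the disjoint union of the finite structures of these points.

To *attach* a point $z$ at a node $v$, we add the structure of $z$ if it is not yet present, give $v$ the labels of $z$, and add an arc $(v,R,z')$ for each arc $(z,R,z')$. An *extension* of $T_C$ is the closure of the result of attaching finitely many points of finite $\Sigma$-structures at nodes of $T_C$.

The reasoner must find out which points of $\mathcal F$ can be soundly attached at each node. For this purpose we refine types. Let $\mathcal L$ consist of $\emptyset$, $\{\varepsilon\}$, and the left quotients of the languages $L(R)$ with $R\in\Sigma$. For a point $x$, let
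$$\pi(x)=\{(L,z)\in\mathcal L\times\mathcal F\mid\text{a path labelled in $L$ leads from $x$ to some $y$ with }z\preceq y\}.$$
A *profile* is a pair $(p,\pi(x))$ where $x$ supports the type $p$. Simulating a node of a fixed finite structure is definable in the $\mu$-calculus. So, by Lemma 2.2, the set $\Pi$ of profiles is computable, and each profile is realized in a finite $\Sigma$-structure.

A triple $((p,\pi),R,(q,\pi'))$ is *legal* if $(p,R,q)$ is legal and, for all $L$ and $z$,
$$(R\backslash L,z)\in\pi'\quad\text{implies}\quad(L,z)\in\pi.\tag{3}$$
A *profile labelling* of $T_C$ assigns profiles to nodes so that all arcs are legal and the first components form a labelling.

For $\Phi\subseteq\Pi$, let $\mathit{pre}_R(\Phi)$ be the set of profiles that have a legal $R$-arc into $\Phi$, and let $\mathit{post}_R(\Phi)$ be the set of those reached by a legal $R$-arc from $\Phi$. Let
$$\mathit{sure}(\Phi)=\{z\in\mathcal F\mid(\{\varepsilon\},z)\in\pi\text{ for all }(p,\pi)\in\Phi\}.$$

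The Horn-$\mathcal{SRIQ}$ knowledge base $\mathit{comp}(\mathcal O)$ consists of $\mathcal R$, the functionality axioms for shared roles, and the inclusions in Table 1.

| | Inclusions | For all |
|---|---|---|
| 1) | $\top\sqsubseteq X_\Pi,\quad X_\emptyset\sqsubseteq\bot,\quad X_\Phi\sqcap X_\Psi\sqsubseteq X_{\Phi\cap\Psi}$ | $\Phi,\Psi\subseteq\Pi$ |
| 2) | $A\sqsubseteq X_{\{(p,\pi)\in\Pi\,:\,A\in p\}}$ | $A\in\Sigma$ |
| 3) | $\exists R.X_\Phi\sqsubseteq X_{\mathit{pre}_R(\Phi)},\quad X_\Phi\sqsubseteq\forall R.X_{\mathit{post}_R(\Phi)}$ | $R\in\Sigma$, $\Phi\subseteq\Pi$ |
| 4) | $X_\Phi\sqsubseteq Z_z$ | $z\in\mathit{sure}(\Phi)$ |
| 5) | $Z_z\sqsubseteq A,\quad Z_z\sqsubseteq\exists R.Z_{z'}$ | $A\in\mathit{lab}(z)$, arcs $(z,R,z')$ of $\mathcal F$ |

*Table 1: The concept inclusions of $\mathit{comp}(\mathcal O)$. The names $X_\Phi$ and $Z_z$ are fresh.*

Rows 1–3 implement arc consistency, in the spirit of the monadic Datalog rewritings of [13]. Rows 4 and 5 add the minimal models.

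Suppose that $T_C$ has a profile labelling. Let $\Lambda(v)$ be the set of profiles that $v$ receives in such labellings. The *canonical structure* $N_C$ is the extension of $T_C$ obtained by attaching all points of $\mathit{sure}(\Lambda(v))$ at each node $v$, using a single copy of $\mathcal F$.

**Lemma 5.2 (Soundness).**

*(a) Every model of $\mathcal O$ expands to a model of $\mathit{comp}(\mathcal O)$.*

*(b) If $T_C$ has no profile labelling, then $\mathit{comp}(\mathcal O)\models C\sqsubseteq\bot$. Otherwise, every instance of $C$ in a model of $\mathit{comp}(\mathcal O)$ simulates the root of $N_C$.*

*Proof.* (a) Give each element $x$ the profile $(\mathit{tp}(x),\pi(x))$. Then all arcs are legal. Let $X_\Phi$ hold where the profile is in $\Phi$, and let $Z_z$ hold at $x$ iff $z\preceq x$.

(b) Let $h$ be a homomorphism from $T_C$ into a model. Arcs whose role is outside $\Sigma$ impose no constraints on profiles. An upward pass with rows 1–3 computes, at each node, the profiles compatible with the constraints below it. If no profile labelling exists, one of these sets is empty, which is impossible in a model. Otherwise, since $T_C$ is a tree, a downward pass yields exactly the sets $\Lambda(v)$. So $h(v)$ satisfies $X_{\Lambda(v)}$.

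By rows 4 and 5, the pairs $(v,h(v))$ and the pairs $(z,x)$ with $x$ in $Z_z$ form a simulation from $N_C$ before closure. Now apply (S3). ∎

### 5.3 On the completeness of the compilation

**Lemma 5.3.** *For each profile labelling $v\mapsto(p_v,\pi_v)$ of $T_C$, there is an extension of $T_C$ in which each $v$ supports $p_v$ and $\pi(v)\subseteq\pi_v$.*

*Proof.* Attach at each $v$ a point $x_v$ of a finite $\Sigma$-structure that realizes $(p_v,\pi_v)$. Then $x_v\preceq v$, so $v$ supports $p_v$. We prove $\pi(v)\subseteq\pi_v$ from the leaves upwards. Let $(L,z)\in\pi(v)$. Since $L$ is closed under replacing $S$ with words of $L(S)$, there is a witnessing path that uses no arc added by closure.

If this path starts with an attached arc, then there is a path with the same label and endpoint from $x_v$. So $(L,z)\in\pi(x_v)=\pi_v$.

If it starts with an arc $(v,R,u)$ of $T_C$, then $(R\backslash L,z)\in\pi(u)\subseteq\pi_u$, and (3) applies.

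If it is empty, then $\varepsilon\in L$ and $z\preceq v$. The labels of $z$ are in $\Sigma$, so they are labels of $x_v$. For each arc $(z,R,z')$, the pair $(L(R),z')$ is witnessed at $v$ by a nonempty path. By the previous two cases it belongs to $\pi(x_v)$, so $x_v$ has an $R$-successor that simulates $z'$. Hence $z\preceq x_v$, and $(L,z)\in\pi_v$. ∎

The next lemma combines convexity with Theorem 4.4.

**Lemma 5.4.** *Let $\mathcal O$ be convex and $C$ normalized. If $T_C$ has a profile labelling, then $N_C$ supports a labelling.*

*Proof.* Obtain $C^*$ by marking each node of $T_C$ with a fresh concept name of its own. This changes neither the labellings nor the profile labellings. By Lemmas 5.3 and 5.1, $C^*$ is satisfiable.

By convexity, any finitely many simple concepts that do not subsume $C^*$ are simultaneously false at some instance of $C^*$. By first-order compactness, $\mathcal O$ has a model $M$ with an instance $d$ of $C^*$ that satisfies only those simple concepts that subsume $C^*$. Let $h:T_{C^*}\to M$ be a homomorphism that maps the root to $d$. We claim:

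> **(⋆)** If an extension $N$ of $T_{C^*}$ supports a labelling, then for each node $v$ of $T_{C^*}$, the element $h(v)$ is simulated by $v$ in $N$.

Indeed, by Lemma 5.1 and (S1), the root of $N$ satisfies all simple concepts that subsume $C^*$. By (S2), it simulates $d$. Following the path to $v$, we see that some node of $N$ simulates $h(v)$. That node carries the marker of $v$, so it is $v$.

Let $\lambda(v)=\mathit{tp}(h(v))$. This is a labelling. We construct an extension $N$ of $T_{C^*}$ from the leaves upwards. Suppose that the attachments strictly below $v$ have been made. Call a need $(R,Y)$ of $\lambda(v)$ *covered* if some path labelled in $L(R)$ leaves $v$ along an arc of $T_{C^*}$ and ends in a node that supports a member of $Y$ in the closure. Later attachments do not affect this property. Let $E_v$ be the set of uncovered needs, and attach $z_v=z_{\lambda(v),E_v}$ at $v$.

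The resulting extension $N$ supports $\lambda$. So, by (⋆), each $v$ in $N$ simulates $h(v)$.

We now show that $z_v\preceq h(v)$. Add to $M$ a fresh node $z$ with labels $\mathit{lab}(\lambda(v))$. For each $(R,Y)\in E_v$, choose an $R$-successor $x$ of $h(v)$ that supports a member of $Y$, and add the arc $(z,R,x)$. Take the closure. Then $z$ supports $(\lambda(v),E_v)$, and $z\preceq h(v)$.

Each chosen $x$ is simulated by an $R$-successor $y$ of $v$ in $N$, and $y$ supports a member of $Y$, too. Since $(R,Y)$ is uncovered, the path that produces the arc $(v,R,y)$ starts with an attached arc. As $\mathcal F$ is closed, $y$ is an $R$-successor of $z_v$. Together with (S3), this proves $z\preceq z_v$. By Theorem 4.4,
$$z_v\preceq z\preceq h(v).$$

Finally, take any profile labelling $v\mapsto(p_v,\pi_v)$, and consider the extension of $T_{C^*}$ given by Lemma 5.3. By (⋆), in that extension $z_v\preceq h(v)\preceq v$. Therefore $(\{\varepsilon\},z_v)\in\pi_v$. Since the profile labelling was arbitrary, $z_v\in\mathit{sure}(\Lambda(v))$. Thus $N$ without its markers is contained in $N_C$, and $N_C$ supports $\lambda$. ∎

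**Theorem 5.5.** *For each admissible vocabulary $\mathcal O$, the following are equivalent:*

1. *$\mathcal O$ is convex;*
2. *for each normalized $C$ such that $T_C$ has a profile labelling, $N_C$ supports a labelling;*
3. *$\mathcal O$ and $\mathit{comp}(\mathcal O)$ entail the same queries.*

*If these conditions hold and $C$ is simple and normalized, then $\mathcal O\models C\sqsubseteq D$ iff either $T_C$ has no profile labelling or the root of $N_C$ satisfies $D$.*

*Proof.* Lemma 5.4 shows that 1 implies 2. Assume 2. It suffices to consider simple, normalized left-hand sides $C$. If $T_C$ has no profile labelling, then by Lemma 5.2 both knowledge bases entail $C\sqsubseteq\bot$. Otherwise, consider the following statements:

- the root of $N_C$ satisfies $D$;
- $\mathit{comp}(\mathcal O)\models C\sqsubseteq D$;
- $\mathcal O\models C\sqsubseteq D$.

The first implies the second by Lemma 5.2(b), and the second implies the third by Lemma 5.2(a). The third implies the first by condition 2 and Lemma 5.1. This proves 3 and the final assertion. Lastly, 3 implies 1 because Horn knowledge bases are convex. ∎

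There is no conflict with the impossibility result for shared roles in [2], because the compiler has access to the axioms of $\mathcal O$.

### 5.4 The dichotomy

**Theorem 5.6 (Dichotomy).** *Let $\mathcal O$ be an admissible vocabulary.*

1. *If $\mathcal O$ is convex, then each instance $C\sqsubseteq D$ of $\mathrm{Sub}(\mathcal O)$ can be decided in time $O(|C|\cdot|D|)$. The constant depends on $\mathcal O$, and names are compared at unit cost.*
2. *If $\mathcal O$ is not convex, then $\mathrm{Sub}(\mathcal O)$ is coNP-hard.*
3. *Given $\mathcal O$, it is decidable which case holds.*

*In particular, if $\mathsf P\ne\mathsf{NP}$, then $\mathrm{Sub}(\mathcal O)\in\mathsf P$ iff some Horn-$\mathcal{SRIQ}$ knowledge base, possibly with auxiliary names, entails the same queries as $\mathcal O$.*

*Proof.* For point 1, treat each disjunct $C_i$ of $C$ separately, using Theorem 5.5. Normalization and the two passes that compute $\Lambda$ take time $O(|C_i|)$. Before closure, $N_{C_i}$ has size $O(|C_i|)$. We evaluate the subconcepts of $D$ bottom-up without computing the closure. The nodes satisfying $\exists R.D'$ are found by backward reachability in the product with a fixed automaton for $L(R)$. Each subconcept costs $O(|C_i|)$, and summing gives the bound.

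Point 2 is Theorem 3.4.

For point 3, we decide condition 2 of Theorem 5.5. Concept names outside $\Sigma$ are irrelevant to it, and all roles outside $\Sigma$ behave alike. So we may let $T_C$ range over finite trees over a finite alphabet. Normalization, labellings, profile labellings and the sets $\Lambda(v)$ are definable on these trees in monadic second-order logic. So are the arcs of $N_C$, because $\mathcal F$ is a fixed finite structure and the languages $L(R)$ are regular. Moreover, $N_C$ supports $\lambda$ iff there is a justified map $\sigma$ with $\lambda(v)\in\sigma(v)$ for all $v$. Thus condition 2 states that a computable monadic second-order sentence holds in all finite trees. This is decidable [18].

The last assertion follows from points 1 and 2, Theorem 5.5, and the convexity of Horn knowledge bases. ∎

**Remark 5.7.** The exponent in point 1 is conditionally optimal for every consistent vocabulary. Let $R$ be fresh, and let the $C_i$ and $D_j$ be conjunctions of fresh names. Then
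$$\exists R.C_1\sqcap\dots\sqcap\exists R.C_n\sqsubseteq\exists R.D_1\sqcup\dots\sqcup\exists R.D_n$$
is entailed iff the names of some $D_j$ all occur in some $C_i$. This is the Orthogonal Vectors problem. Under the Strong Exponential Time Hypothesis it cannot be solved in time $O(s^{2-\epsilon})$ for any $\epsilon>0$, where $s$ is the input size [19].

Full $\mathcal{PL}$ also has interval constraints $\exists g.[\ell,u]$ on concrete properties $g$. An unbounded number of them causes coNP-hardness even for the empty vocabulary [2]. With the bound used in [2], they do not affect the classification.

**Corollary 5.8.** *Let $\mathcal O$ be admissible and convex, possibly extended with functionality axioms for concrete properties. For each constant $c$, entailment of $\mathcal{PL}$ queries with at most $c$ interval constraints per left-hand disjunct is in $\mathsf P$.*

*Proof.* Normalize the left-hand side, also intersecting the intervals of each functional concrete property at each node. Split its intervals at the endpoints occurring in $D$, as in [2, Section 4], and drop the disjuncts with an empty interval. This yields polynomially many normalized disjuncts $C$, each of whose intervals is contained in, or disjoint from, each interval of $D$.

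Replace each constraint $\gamma$ of $D$ with a fresh name $A_\gamma$. Replace each constraint $\exists g.[\ell,u]$ of $C$ with the conjunction of those $A_\gamma$ such that $\gamma$ concerns $g$ and its interval contains $[\ell,u]$. If the new query is entailed, then so is the old one: interpret $A_\gamma$ as $\gamma$.

If it is not entailed, then Theorem 5.5 and Lemma 5.1 give a countermodel that contains the tree of its left-hand side. Give each node the $g$-value $u$ for each of its constraints $\exists g.[\ell,u]$, and assign no other values. Functionality holds and the root satisfies $C$. Every element satisfying $\gamma$ satisfies $A_\gamma$, so the root does not satisfy $D$. ∎

## 6 On the Limitations Posed on Admissible Vocabularies

We first consider (A1). The following proposition adapts the reduction of [1, Theorem 17] to subsumption.

**Proposition 6.1.** *There is a Horn, hence convex, vocabulary $\mathcal O$ that satisfies (A2) and such that $\mathrm{Sub}(\mathcal O)$ is NP-hard.*

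*Proof.* Let $\mathcal O$ consist of $d^-\sqsubseteq p$, $d^-\sqsubseteq n$, $d^-\sqsubseteq o$, and
$$A\sqsubseteq\exists d.(A\sqcap T)\sqcap\exists d.(A\sqcap F),\qquad T\sqsubseteq\exists p.G,\qquad F\sqsubseteq\exists n.G,$$
$$G\sqsubseteq\exists p.G\sqcap\exists n.G\sqcap\exists o.G.$$
Take a CNF over $x_1,\dots,x_m$ without tautological clauses. Encode a clause by $\exists s_m\cdots\exists s_1.G$, where $s_i$ is $p$ if $x_i$ occurs positively, $n$ if it occurs negatively, and $o$ otherwise. Let $D$ be the conjunction of these concepts.

In the canonical tree model of $A$, the nodes reached by $m$ steps along $d$ correspond to truth assignments. From such a node, the path of a clause climbs towards the root. It can enter $G$ exactly at the levels where the assignment satisfies a literal of the clause. So $\mathcal O\models A\sqsubseteq(\exists d.)^mD$ iff the formula is satisfiable. ∎

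Next we consider (A2). The idea of triggering a disjunction through hidden predicates comes from [13], where the data contain a grid. Policies are trees, so here the grid arises from two alternative ways of merging the nodes of a single tree.

**Theorem 6.2.** *Convexity is undecidable for $\mathcal{ALCQ}$ vocabularies in which one occurring role is shared and the others are private. If $\mathsf P\neq\mathsf{NP}$, then it is also undecidable whether $\mathrm{Sub}(\mathcal O)\in\mathsf P$ for such vocabularies.*

*Proof.* Take a deterministic Turing machine started on a blank tape. Write its configurations as infinite words $c_0,c_1,\dots$ that begin with $\#$, in such a way that
$$c_{k+1}(j)=\delta\big(c_k(j-1),c_k(j),c_k(j+1)\big)\qquad(j\ge1)$$
for a function $\delta$ on a finite alphabet. The machine halts iff a designated halting symbol appears.

A *comb* is a finite tree over the shared role $r$. It has a spine $v_0,\dots,v_m$ and, for each $k$, a path $u_{k,0},\dots,u_{k,n_k}$, called row $k$, where $u_{k,0}$ is a child of $v_k$. Let $i=k\bmod2$. The node $v_k$ is labelled $S_i$. Each node of row $k$ is labelled $\mathsf{Cell}$ and $a^i$ for one symbol $a$, and the last node is also labelled $\mathsf{End}$. All rows begin with $\#$, row $0$ spells a prefix of $c_0$, and row $m$ contains the halting symbol.

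Combs form a regular tree language. So there are $\mathcal{EL}$ inclusions, with one auxiliary predicate per automaton state, that derive a predicate $\mathsf{Go}$ exactly at the nodes to which the root of a comb can be mapped homomorphically. We write each auxiliary predicate $X$, including $\mathsf{Go}$, as $\exists s_X.\top$ with $s_X$ private, so that queries cannot assert it. Besides these inclusions, $\mathcal O$ contains the following, for $i=0,1$:
$$\mathsf{Go}\sqsubseteq H_0\sqcup H_1,\qquad \mathsf{End}\sqcap\exists r.\top\sqsubseteq\bot,$$
$$H_i\sqsubseteq\forall r.H_i\sqcap({\le}1\,r.\mathsf{Cell}),\qquad H_i\sqcap S_i\sqsubseteq({\le}1\,r.\top),$$
$$H_i\sqcap a^i\sqcap\exists r.\big(b^i\sqcap\exists r.(c^i\sqcap e^{1-i})\big)\sqsubseteq\bot\qquad\text{for }e\neq\delta(a,b,c).$$
All axioms except $\mathsf{Go}\sqsubseteq H_0\sqcup H_1$ are Horn.

Call a comb *$i$-consistent* if it maps into a model of the Horn axioms with its root in $H_i$. For each $k<m$ of parity $i$, such a map identifies $u_{k,0}$ with $v_{k+1}$. By induction on $j$, if $u_{k+1,j}$ exists, then $u_{k,j}$ is not labelled $\mathsf{End}$, and $u_{k,j+1}$ is identified with $u_{k+1,j}$. The last axiom then ensures that row $k+1$ is computed from row $k$ by $\delta$. Hence, if a comb is both $0$-consistent and $1$-consistent, each row $k$ spells a prefix of $c_k$ and the machine halts.

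*Suppose that the machine halts at time $m$.* Let $C$ describe the comb whose rows are prefixes of $c_0,\dots,c_m$, with $n_k=n-k$ for a sufficiently large $n$. Then $\mathcal O\models C\sqsubseteq H_0\sqcup H_1$.

For either $i$, perform exactly the identifications listed above. Make $H_i$ and all auxiliary predicates true everywhere, and leave $H_{1-i}$ empty. The number restrictions hold, and the nodes labelled $\mathsf{End}$ are leaves. Three consecutive nodes with symbols of parity $i$ lie in the same row, so the last axiom holds as well. Thus $\mathcal O\not\models C\sqsubseteq H_{1-i}$. So $\mathcal O$ is not convex, and $\mathrm{Sub}(\mathcal O)$ is coNP-hard by Theorem 3.4.

*Suppose that the machine does not halt.* Given a simple concept $C$, saturate $T_C$ under the Horn axioms, treating the auxiliary predicates as labels. Each step adds a label, merges two siblings, or finds a clash. If a node has $\mathsf{Go}$ but neither $H_0$ nor $H_1$, try both additions, each followed by saturation. Some comb maps to that node, so at most one trial is clash-free. Continue with that trial, or report unsatisfiability if there is none.

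This process takes polynomial time. For each instance $d$ of $C$ in a model of $\mathcal O$, the current tree always has a homomorphism into that model that sends the root to $d$. If no clash is reported, the final tree becomes a model of $\mathcal O$ once an $s_X$-loop is added at each node labelled $X$. So a query $C\sqsubseteq D$ is decided by evaluating $D$ at its root. Hence $\mathcal O$ is convex and $\mathrm{Sub}(\mathcal O)\in\mathsf P$. ∎

**Remark 6.3.** With nominals, convexity is no longer necessary for tractability. The knowledge base $\{\top\sqsubseteq\exists r.\{a\},\ \{a\}\sqsubseteq A\sqcup B\}$ is not convex. Yet a query $C\sqsubseteq D$ with $C$ simple is decided by evaluating $D$ in two structures: add to $T_C$ a node $a$ that is an $r$-successor of every node, and label it either $A$ or $B$.

## 7 Conclusions

For each admissible vocabulary, interval-free compliance checking is either quadratic or coNP-hard, and an algorithm can tell which. In the first case the vocabulary can be replaced with a Horn knowledge base that is computed once, with no knowledge of the policies to come. Within this class, and unless $\mathsf P=\mathsf{NP}$, restricting vocabularies to Horn logic therefore loses no tractable set of policy subsumptions.

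The result is a classification. The compiler performs several exponential constructions, and we have not tried to bound or optimize their cost. The exact complexity of deciding convexity, and the smallest possible size of a compilation, are open.

Theorem 6.2 rules out an effective classification for number restrictions on shared roles, unless $\mathsf P=\mathsf{NP}$. It does not rule out a non-effective dichotomy. Nominals require a different tractability criterion, and we have not treated $\mathsf{Self}$ restrictions or reflexivity on shared roles.
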